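# THE EXACT EXPONENT OF STABLE VARIABLE FIXING FOR INDEPENDENT SETS IN SPARSE RANDOM GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conformal variable fixing retains an ϵ-optimal solution with a prescribed probability, but its guarantee does not say how many variables get fixed. We determine how far this number can be improved for maximum independent set on $G(n,d/n)$, where $d$ is a large constant and $n\to\infty$. We consider all stable predictors, meaning those whose output changes by $o(n)$ in expectation when a constant number of random edges change. For $0<\epsilon<1/2$, a stable fixing that retains an ϵ-optimal solution with any constant probability must leave $n\,d^{-2\epsilon-o_d(1)}$ variables free, even though the remaining problem is solved exactly. A truncated greedy rule attains the exponent $2\epsilon$, while rules that ignore the instance attain only $\epsilon$. We also find, to leading order, the least cross-entropy loss of a stable predictor against an ϵ-optimal solution. Against exact optima it equals the loss of a constant predictor. The proof extends overlap gap lower bounds from algorithms that output a solution to algorithms that only narrow the search for one.

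Keywords: Variable fixing; conformal prediction; random graphs; overlap gap property; lower bounds.

## 1 INTRODUCTION

Learned variable fixing divides a mixed-integer program between a predictor and a solver. The predictor assigns the binary variables it is sure about, and the solver optimizes over the others (Nair et al., 2020; Han et al., 2023). Anonymous (2027) calibrates this division by conformal prediction, so that an ϵ-optimal solution survives with probability at least $1-\alpha$. That guarantee holds for every predictor, because calibration can respond to a poor one by fixing nothing. The room for improvement therefore lies in the number of variables left free. We ask how small a better architecture or more training data can make it.

We study this question for maximum independent set in the sparse random graph $G(n,d/n)$. The optimum is about $2\Phi$, where $\Phi=n\log d/d$ (Frieze, 1990). Local algorithms and low-degree polynomials find independent sets of size about $\Phi$ and no more (Rahman & Virág, 2017; Wein, 2020; Huang & Sellke, 2025). These lower bounds follow the output of an algorithm as the graph is slowly resampled, and they need that output to move slowly.

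Variable fixing escapes this argument. Its output comes from an exact solver and may jump even when the fixed variables stay the same. It also passes the barrier at $\Phi$, since leaving more variables free raises its value all the way to the optimum. We determine the whole tradeoff between these two ends. Appendix A discusses earlier work and the ideas we take from it.

### 1.1 Contributions

All results concern $G(n,d/n)$ with $n\to\infty$ for fixed, sufficiently large $d$. We write $o_d(1)$ for terms that vanish as $d$ grows.

- *A sharp tradeoff.* For $0<t<1$, the largest independent set that a stable fixing with $nd^{-t}$ free variables can retain has size $(2-t+o_d(1))\Phi$. The known half-optimality barrier corresponds to the endpoint $t=1$.
- *A limit on conformal fixing.* For $\epsilon<1/2$, a calibrated local predictor leaves at least $nd^{-2\epsilon-o_d(1)}$ variables free with probability at least $1-\alpha-o(1)$. For a general stable predictor, the same holds once the rounding threshold is widened by any fixed margin.
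- *A limit on training.* For $\epsilon<1/2$, the least cross-entropy loss of a stable predictor against an ϵ-optimal solution is $(2(1-2\epsilon)^2+o_d(1))\Phi\log d$. The target may be chosen after seeing the prediction.
- *A reduction from prediction to search.* We turn a stable predictor that beats these bounds into a map that outputs large, nearly independent sets and moves slowly with constant probability. An overlap gap excludes such a map.

## 2 Lower bounds for learned variable fixing

In this section, we define the parametric family and the class of predictors. We then state one lower bound on soft predictions and derive from it the bounds on free variables and on training loss.

### 2.1 A parametric family

Let $p=d/n$. The parameter $\theta\sim\mathbf Q$ has independent Bernoulli$(p)$ entries $\theta_{uv}$, one for each pair $u<v$ in $[n]$. We consider

$$\begin{array}{ll}\text{minimize}&-\mathbf 1^Tx\\ \text{subject to}&x_u+x_v\le 2-\theta_{uv},\quad u<v,\\ &x\in\{0,1\}^n.\end{array}\tag{MIP$_\theta$}$$

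Only the right-hand side varies between instances. We identify $\theta$ with a graph and feasible points with its independent sets. Following Anonymous (2027), a feasible point is ϵ-optimal if its objective exceeds the optimal value $z^\star$ by at most $\epsilon(|z^\star|+1)$.

Logarithms are natural unless a base is shown, and

$$\Phi=\frac{n\log d}{d},\qquad \Lambda=\Phi\log d=p\Phi^2 .$$

An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$ with $d$ fixed. We use the following theorem of Frieze (1990). For every $\gamma>0$ there is $\nu_0$ such that, if $N\to\infty$ and $Np$ tends to a constant $\nu\ge\nu_0$, then w.h.p. the independence number of $G(N,p)$ lies in

$$\big[(2-\gamma)p^{-1}\log\nu,\ (2+\gamma)p^{-1}\log\nu\big].\tag{1}$$

In particular, for large $d$, w.h.p. every independent set has size at most $3\Phi$ and every ϵ-optimal one has size at least $(2-2\epsilon-o_d(1))\Phi$.

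### 2.2 Stable predictors

A *strategy* is a vector $s\in\{0,1,?\}^n$, and $|s|_?$ counts its free entries. It is *valid* for $x$ if $x_v=s_v$ whenever $s_v\ne\,?$. It is *ϵ-valid* if it is valid for some ϵ-optimal point.

A *soft predictor* maps $\theta$ to $h(\theta)\in[0,1]^n$, and a *strategy predictor* maps $\theta$ to a strategy $s(\theta)$. Both may depend on $n$, on $d$, and on a random seed independent of $\theta$. The seed can hold a training set, a calibration set and random node features. We place no limit on data or running time.

**Definition 2.1** (Stability)**.** Obtain $\theta'$ from $\theta\sim\mathbf Q$ by resampling each entry independently with probability $1/n$. A soft predictor is *stable* if, using the same seed on both inputs,

$$\mathbf E\,\|h(\theta)-h(\theta')\|_1=o(n).$$

A strategy predictor is *stable* if the soft predictor with entries $\mathbf 1[s_v(\theta)\neq0]$ is stable.

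The two graphs differ in at most $d$ edges on average. Every predictor satisfies the bound with $n$ in place of $o(n)$, including one that outputs an optimum. So $o(n)$ cannot be relaxed to $O(n)$ in our lower bounds.

**Definition 2.2** (Locality)**.** A predictor is *local* if its $v$th output depends only on $v$, the seed, and the labeled subgraph induced by the vertices within distance $\varrho$ of $v$, where $d^{\varrho}=o(n)$.

This includes message-passing graph neural networks of any width and of depth up to $\log_dn-\omega(1)$. We prove the following proposition in Appendix C.1.

**Proposition 2.1.** *Let $d\ge2$. The following predictors are stable:*

1. *local predictors;*
2. *soft predictors that are $o(\sqrt n)$-Lipschitz in the Euclidean norm, uniformly in the seed;*
3. *the entrywise clipping to $[0,1]$ of a polynomial map $f$ of degree $o(n)$ with $\mathbf E\|f(\theta)\|_2^2=O(n)$.*

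### 2.3 Unpredictable variables

For a prediction $w\in[0,1]^n$, define the *surprisal* of vertex $v$ by

$$\psi_v(w)=\log_d\frac1{\max\{w_v,1/d\}}\in[0,1].$$

It is zero for a vertex predicted with certainty and one for a vertex given weight at most $1/d$. Our main theorem says that every large independent set has a large part with high surprisal. We prove it in Appendix C.2.

**Theorem 2.1.** *Fix $\beta\in(1,2]$ and $\gamma\in(0,\beta-1)$. For every $d\ge d_0(\beta,\gamma)$ and every stable soft predictor $h$, the following holds w.h.p. If $\sum_vh_v(\theta)\le\Phi\log^2d$, then every independent set $S$ with $|S|\ge\beta\Phi$ has a subset $T$ with*

$$|T|\ge(2\beta-2-\gamma)\Phi\qquad\text{and}\qquad\frac1{|T|}\sum_{v\in T}\psi_v(h(\theta))>\beta-1-\gamma.$$

The condition on $\sum_vh_v$ prevents the predictor from selecting every vertex. The set $S$ may depend on $\theta$ in an arbitrary, unstable way.

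The proof sets two bounds against each other. Take a distribution on independent sets of size $\beta\Phi$ whose coordinates are nearly uncorrelated, and suppose that $b\Phi$ of its mass lies on vertices with small marginals. An overlap gap forces $b$ to be either nearly zero or at least about $2\beta-2$. An entropy inequality forces the average surprisal of this mass to be at least about $b/2$.

If the predictions are better than the theorem allows, then $b$ must be nearly zero, and the distribution concentrates on one nearly independent set. We use this to show that the maximizer of a penalized objective stays almost unchanged under resampling with constant probability. A second use of the overlap gap then gives a contradiction.

### 2.4 The number of free variables

We prove the following theorem and its corollary in Appendix C.3.

**Theorem 2.2.** *Fix $t\in[0,1]$ and $\gamma>0$. For every $d\ge d_0(t,\gamma)$ and every stable strategy predictor $s$,*

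$$\mathbf P\big(|s(\theta)|_?\le nd^{-t}\text{ and }s(\theta)\text{ is valid for an independent set of size at least }(2-t+\gamma)\Phi\big)\to0 .$$

The method of Anonymous (2027) computes a threshold $\delta\in[0,1/2]$ from calibration data. It leaves $x_v$ free when $|h_v(\theta)-1/2|\le\delta$ and otherwise fixes it to the rounded prediction. We write $\bar h^\delta$ for this strategy predictor.

**Corollary 2.2.1.** *Fix $\epsilon\in[0,1/2)$ and $t\in(2\epsilon,1]$, and let $d\ge d_0(\epsilon,t)$. Let $\alpha\in(0,1)$.*

1. *If a stable strategy predictor is ϵ-valid with probability at least $1-\alpha$, then it leaves more than $nd^{-t}$ variables free with probability at least $1-\alpha-o(1)$. This applies to $\bar h^\delta$ whenever $h$ is local and $\delta$ is a function of the seed.*
2. *Let $h$ be any stable soft predictor, let $\delta$ be a function of the seed, and fix $\xi>0$. If $\bar h^\delta$ is ϵ-valid with probability at least $1-\alpha$, then with probability at least $1-\alpha-o(1)$ more than $nd^{-t}$ variables satisfy $|h_v(\theta)-1/2|\le\delta+\xi$.*

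The exponent does not depend on $\alpha$, so accepting a higher constant miscoverage level does not improve it. Some margin is necessary in the second part. For an optimum $x^\star(\theta)$, the predictor $h_v=1/2+2^{-n}(2x_v^\star-1)$ is stable, yet rounding it at $\delta=0$ returns $x^\star$.

### 2.5 The training loss

The predictor of Anonymous (2027) is trained on optimal solutions with the loss

$$\ell(w,x)=-\sum_v\big[x_v\log w_v+(1-x_v)\log(1-w_v)\big].$$

We prove the following theorem in Appendix C.4.

**Theorem 2.3.** *Fix $\epsilon\in[0,1/2)$ and $\gamma>0$. For every $d\ge d_0(\epsilon,\gamma)$ and every stable soft predictor $h$, w.h.p. every ϵ-optimal $x$ satisfies*

$$\ell(h(\theta),x)\ge\big(2(1-2\epsilon)^2-\gamma\big)\Lambda .$$

By (1), the constant predictor $h\equiv1/d$ has loss $(2+o_d(1))\Lambda$ against an optimum. Taking $\epsilon=0$ shows that no stable predictor improves on it to leading order.

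## 3 Matching constructions

The lower bounds are attained by running a greedy algorithm part of the way and leaving the rest to the solver. Feige et al. (2018) describe this idea for cliques in dense graphs. We give a local version for sparse graphs.

---

**Algorithm 1** Truncated greedy fixing

**Require:** Graph $\theta$, exponent $t\in(0,1)$

**Returns:** A strategy $s(\theta)$

1. Set $y_0=0$ and $y_j=y_{j-1}+e^{-1-y_{j-1}}$. Let $J$ be the first index with $y_J\ge t\log d$.
2. Take fixed disjoint blocks $B_1,\dots,B_J\subseteq[n]$ of size $\lfloor n/d\rfloor$, and set $I_0=\emptyset$.
3. For $j=1,\dots,J$, form $I_j$ by adding to $I_{j-1}$ every $v\in B_j$ with no neighbor in $I_{j-1}\cup B_j$.
4. Fix $I_J$ to one. Leave free each vertex outside the blocks with no neighbor in $I_J$. Fix the rest to zero.

---

We prove the next two results in Appendix C.5.

**Theorem 3.1.** *Fix $t\in(0,1)$ and $\gamma>0$, and let $d\ge d_0(t,\gamma)$. Algorithm 1 is local. W.h.p. it leaves at most $nd^{-t}$ variables free and is valid for an independent set $x$ of size at least $(2-t-\gamma)\Phi$. Moreover, a local soft predictor has loss at most $(2(1-t)^2+\gamma)\Lambda$ against this $x$ w.h.p.*

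For every $t<2\epsilon<1$, this $x$ is ϵ-optimal when $\gamma$ is small and $d$ is large. Letting $t$ approach $2\epsilon$ shows that Corollary 2.2.1 and Theorem 2.3 are tight.

For comparison, the CONSTANT baseline of Anonymous (2027) chooses its fixing without looking at the instance.

**Proposition 3.1.** *Fix $t\in(0,1)$ and $\gamma>0$, and let $d\ge d_0(t,\gamma)$. A strategy that is independent of $\theta$ and has at most $nd^{-t}$ free variables is w.h.p. valid for no independent set larger than $(2-2t+\gamma)\Phi$. Some such strategy is w.h.p. valid for one of size at least $(2-2t-\gamma)\Phi$.*

Table 1: Least number of free variables for which a strategy can be ϵ-valid with constant probability, for $0<\epsilon<1/2$.

| Strategy predictor | Free variables |
|---|---|
| Independent of the instance | $n\,d^{-\epsilon+o_d(1)}$ |
| Local | $n\,d^{-2\epsilon+o_d(1)}$ |
| Stable | $n\,d^{-2\epsilon+o_d(1)}$ |
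| Unrestricted | $0$ |

## 4 Conclusion

For independent sets in sparse random graphs, a stable predictor can double the exponent of variable fixing relative to ignoring the instance, and can do no better. At the tolerance $\epsilon=0.01$ used by Anonymous (2027), a fraction $d^{-0.02+o_d(1)}$ of the variables must stay free.

The result has three limits. It is asymptotic, and our proof needs very large $d$. It counts free variables and does not bound solve time. It covers stable predictors rather than all efficient ones. It is consistent with the speedups reported by Anonymous (2027), whose benchmarks are different families with few varying parameters.

## A Related literature

**Overlap gaps.** Gamarnik & Sudan (2017) introduced overlap gaps to bound local algorithms for independent sets, and Rahman & Virág (2017) obtained the sharp value $\Phi$. Gamarnik et al. (2020) and Wein (2020) extended these bounds to low-degree polynomials. Huang & Sellke (2025) showed that polynomials of degree $o(n)$ succeed with vanishing probability. Gamarnik (2023) draws the consequences for graph neural networks, and Gamarnik et al. (2025) treat online algorithms. In each of these works, the restricted algorithm produces the solution itself. We know of no earlier bound of this kind for a stable predictor followed by an exact solver.

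**Greedy search followed by exact search.** Feige et al. (2018) note that this combination finds a clique of size about $(2-t)\log_2n$ in $G(n,1/2)$ when $n^{1-t}$ vertices are left for exhaustive search. They ask whether it is optimal among algorithms with a limited number of adaptive edge probes. Theorem 2.2 proves optimality of the analogous curve in a different model and does not settle their question.

**Techniques.** Definition 2.1 is a form of average sensitivity (Varma & Yoshida, 2021). Lemma B.4 is a version of the pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012). Lemma B.5 and the final selection argument in Appendix C.2 adapt Wein (2020) to nearly independent sets. The use of a reversible chain to keep all steps successful at once is due to Huang & Sellke (2025). Lemma B.3 is related to the first-moment entropy inequalities for random regular graphs (see Backhausz et al., 2021). The main new step is Proposition B.1, which combines these tools to remove the instability of the solver.

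## B Properties of the random instance

Fix $\beta$ and $\gamma$ as in Theorem 2.1, so that $\gamma<1$. Set

$$a=\beta-1-\gamma,\qquad r=2\beta-2-\gamma=2a+\gamma,$$

$$A=\frac{100}{\gamma^2},\quad \eta=\frac{\gamma^3}{1000},\quad K=\Big\lceil\frac{20}{\eta^2}\Big\rceil,\quad\tau=\frac{\eta}{24K},\quad L=\frac{11}{\tau^3},\quad M=L^{3/\eta},\quad\lambda=\log\frac1\eta .$$

None of these depends on $d$ or $n$. Note that $\sqrt\tau\le\eta$ and $\lambda\le1/\tau$.

We take $d$ large in terms of these constants, and then $n$ large. The constant in $O(\Phi)$ depends only on $\beta$ and $\gamma$. Since $\Lambda=\Phi\log d$, such terms are an arbitrarily small fraction of $\Lambda$.

Let $E$ be the edge set of $\theta$, and let $e(S)$ count the edges inside $S$. We call $S$ *sparse* if $|S|\le3\Phi$ and $e(S)\le M\Phi$. We write $H$ for binary entropy.

### B.1 Edge counts and entropy

**Lemma B.1.** *Let $(\phi^\iota)$ be a finite family of real functions on pairs, with positive weights $\pi_\iota$ of sum at most one. With probability at least $1-e^{-n/d}$, every $\iota$ satisfies*

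$$\sum_{uv\in E}\phi^\iota_{uv}\le p\sum_{u<v}\big(e^{\phi^\iota_{uv}}-1\big)+\log\frac1{\pi_\iota}+\frac nd.\tag{2}$$

*Proof.* We have $\mathbf E\exp(\sum_{uv\in E}\phi_{uv})\le\exp(p\sum_{u<v}(e^{\phi_{uv}}-1))$. By Markov's inequality, (2) fails for a given $\iota$ with probability at most $\pi_\iota e^{-n/d}$. Sum over $\iota$. ■

**Lemma B.2.** *The following hold w.h.p.*

1. *Every $S$ with $e(S)\le LM\Phi$ has $|S|\le3\Phi$.*
2. *Every $y\in[0,\tau]^n$ with $\sum_vy_v=b\Phi$ and $b\le3$ has $\sum_{uv\in E}y_uy_v\ge(b^2/2-6\eta)\Lambda$.*

*Proof.* Fix $\mu>0$. For each $R\subseteq[n]$, take $\phi_{uv}=-\mu\mathbf 1[u,v\in R]$ with weight $d^{-|R|}e^{-n/d}$. The weights sum to $(1+1/d)^ne^{-n/d}\le1$. By Lemma B.1, w.h.p. every $R$ satisfies

$$\mu\,e(R)\ge(1-e^{-\mu})\,p\binom{|R|}2-|R|\log d-\frac{2n}d.\tag{3}$$

For the first part, take $\mu=2$ and $|R|=\lceil3\Phi\rceil$. The right side is at least $0.89\Lambda-O(\Phi)$, which exceeds $2LM\Phi$.

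For the second part, take $\mu=\sqrt\tau$. Average (3) over a set $R$ containing each $v$ independently with probability $y_v/\tau$, and multiply by $\tau^2/\mu$. Since $(1-e^{-\mu})/\mu\ge1-\mu/2$ and $p\sum_vy_v^2\le d$, we get

$$\sum_{uv\in E}y_uy_v\ge\Big(1-\frac{\sqrt\tau}2\Big)\frac{b^2}2\Lambda-\sqrt\tau\,b\Lambda-O(\Phi)\ge\Big(\frac{b^2}2-6\eta\Big)\Lambda .\qquad ■$$

Call a random set $S\subseteq[n]$ *ζ-decorrelated* if

$$\sum_{u,v}\big|\mathrm{Cov}(\mathbf 1[u\in S],\mathbf 1[v\in S])\big|\le\zeta n^2.$$

Such a set has $\mathrm{Var}|S|\le\zeta n^2$, and its intersection with any fixed set is again ζ-decorrelated. In the next lemma, the law of $S$ may depend on the graph, and expectations are over $S$ alone.

**Lemma B.3.** *There is $\zeta>0$, independent of $n$, such that w.h.p. every ζ-decorrelated random set $S$ with marginals $y_v=\mathbf P(v\in S)$ satisfies*

$$(1-\eta)\sum_{uv\in E}y_uy_v\le\lambda\,\mathbf E\,e(S)+\sum_vH(y_v)+\Phi.$$

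*Proof.* Choose an integer $k$ with $(3d+2+\log k)/k\le\log d/d$, and let $\zeta=e^{-k}$. We apply Lemma B.1 to indices $\iota=(q,S_1,\dots,S_k)$, where $q\in\{0,1/k,\dots,(k-1)/k\}^n$ and $S_i\subseteq[n]$. With $\bar q_v=q_v+1/(2k)$, set

$$\phi^\iota_{uv}=\sum_{i=1}^k\big((1-\eta)q_uq_v-\lambda\mathbf 1[u,v\in S_i]\big),\qquad\pi_\iota=k^{-n}\prod_{i=1}^k\Big(\prod_{v\in S_i}\bar q_v\prod_{v\notin S_i}(1-\bar q_v)\Big).$$

The weights sum to one. Fix a graph for which (2) holds for all $\iota$ and $|E|\le dn$. These conditions hold w.h.p.

Given $S$, choose $q$ with $q_v\le y_v\le q_v+1/k$. We average (2) over independent copies $S_1,\dots,S_k$ of $S$ and bound each term.

Since $y_uy_v-q_uq_v\le2/k$, the mean of the left side is at least

$$k\Big((1-\eta)\sum_{uv\in E}y_uy_v-\lambda\,\mathbf E\,e(S)\Big)-2dn.$$

Let $c_{uv}\in[0,1]$ be the absolute covariance of the indicators of $u$ and $v$. Using $e^{-\lambda}=\eta$ and $q\le y$,

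$$\mathbf E\,e^{\phi^\iota_{uv}}=e^{k(1-\eta)q_uq_v}\big(1-(1-\eta)\mathbf P(u,v\in S)\big)^k\le e^{kc_{uv}}\le1+e^kc_{uv}.$$

So the first term on the right of (2) has mean at most $pe^k\zeta n^2=dn$.

The relative entropy of Bernoulli$(y_v)$ with respect to Bernoulli$(\bar q_v)$ is at most $(y_v-\bar q_v)^2/(\bar q_v(1-\bar q_v))\le1/k$. Hence

$$\mathbf E\log(1/\pi_\iota)\le n\log k+k\sum_vH(y_v)+n.$$

Combining these bounds and dividing by $k$ leaves an error of at most $(3d+2+\log k)n/k\le\Phi$. ■

**Lemma B.4.** *Let $Z$ be a random vector in $\{0,1\}^N$ and let $\zeta\in(0,1)$. There is an event of probability at least $\zeta^{1/\zeta^2}$ conditional on which $\sum_{u,v}|\mathrm{Cov}(Z_u,Z_v)|\le\zeta N^2$.*

*Proof.* Suppose the bound fails. Then some $v$ has $\sum_u|\mathrm{Cov}(Z_u,Z_v)|>\zeta N$. Each term is at most $\min\{\mathbf P(Z_v=0),\mathbf P(Z_v=1)\}$, so both values of $Z_v$ have probability above $\zeta$. By Cauchy–Schwarz,

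$$\mathbf E\,\big\|\mathbf E[Z\mid Z_v]\big\|_2^2-\|\mathbf EZ\|_2^2=\sum_u\frac{\mathrm{Cov}(Z_u,Z_v)^2}{\mathrm{Var}Z_v}\ge\zeta^2N.$$

Condition on a value of $Z_v$ that raises $\|\mathbf EZ\|_2^2$ by at least $\zeta^2N$, and repeat. This quantity lies in $[0,N]$, so the process stops within $1/\zeta^2$ steps. ■

### B.2 An overlap gap

A *ladder* consists of a set $U_0$ with $|U_0|\le3\Phi$ and sets $S_1,\dots,S_K$ such that, writing $U_i=U_{i-1}\cup S_i$,

$$|S_i\setminus U_{i-1}|\ge\eta\Phi\quad\text{and}\quad|S_i|+|S_i\cap U_{i-1}|\ge(2+\eta)\Phi,\qquad i=1,\dots,K.\tag{4}$$

We use the Chernoff bound in the following form. If $Y$ is a sum of independent Bernoulli variables and $z\in(0,1)$, then

$$\mathbf P(Y\le x)\le\exp\big(x\log(1/z)-(1-z)\mathbf EY\big).\tag{5}$$

**Lemma B.5.** *Let $\theta^0,\dots,\theta^N$, with $0\le N\le n$, each have law $\mathbf Q$. Suppose the sequences $(\theta^j_{uv})_j$ are independent across pairs $uv$. With probability at least $1-e^{-\Lambda}$, there is no ladder in which each $S_i$ is sparse in one of these graphs.*

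*Proof.* Fix a ladder with all $|S_i|\le3\Phi$, and assign one of the graphs to each $S_i$. Let $n_i=|S_i\setminus U_{i-1}|$ and $g=\sum_in_i\ge K\eta\Phi$. The number of pairs inside $S_i$ that meet $S_i\setminus U_{i-1}$ is

$$\tfrac12n_i\big(|S_i|+|S_i\cap U_{i-1}|-1\big)\ge\tfrac12n_i\big((2+\eta)\Phi-1\big).$$

These families of pairs are disjoint for different $i$. Read each family in its assigned graph. The total number of edges is then binomial, with mean at least $(1+\eta/2)g\log d-d$.

Sparsity requires this number to be at most $KM\Phi$. By (5) with $z=\eta/8$, that has probability at most $\exp(-(1+\eta/4)g\log d+O(\Phi))$.

For a given $g$, the set $U_K$ has size at most $3\Phi+g$. Since $\sum_Rd^{-|R|}\le e^{n/d}$, it can be chosen in at most $d^{3\Phi+g}e^{n/d}$ ways. Its subsets $U_0,S_1,\dots,S_K$, the assigned graphs, and the value of $g$ contribute a factor $e^{O(\Phi)}$. The union bound is therefore at most

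$$\exp\big((3-K\eta^2/4)\Lambda+O(\Phi)\big)\le\exp(-2\Lambda+O(\Phi))\le e^{-\Lambda}.\qquad ■$$

### B.3 Concentration of near-maximizers

Given a graph and a prediction $w\in[0,1]^n$, define

$$X(R)=\max\Big(\{0\}\cup\Big\{\sum_{v\in T}\psi_v(w)-a|T|\ :\ T\subseteq R,\ |T|\ge r\Phi\Big\}\Big),$$

$$D(S)=\min_{R\subseteq S}\big[(\beta\Phi-|R|)_++X(R)\big].$$

Thus $D(S)$ measures how far $S$ is from containing a well-predicted set of size $\beta\Phi$. The function $X$ is monotone under inclusion. Replacing $R$ by $R\cap C$ therefore gives, for all sets $S$ and $C$,

$$D(C)\le D(S)+|S\setminus C|.\tag{6}$$

On sets of size at most $3\Phi$, define the objective

$$V(S)=|S|-A\,D(S)-\eta\Phi\log_L\big(1+e(S)/\Phi\big),$$

and let $V^\star$ be its maximum. Both penalties are nonnegative, so

$$V(S)\ge0\quad\Longrightarrow\quad D(S)\le3\Phi/A\ \text{ and }\ 1+e(S)/\Phi\le M.\tag{7}$$

A *near-maximizer* is a set $S$ with $|S|\le3\Phi$ and $V(S)\ge V^\star-\eta\Phi$.

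**Proposition B.1.** *There is $c\in(0,1)$, independent of $n$, such that w.h.p. the graph has the following property. Let $w\in[0,1]^n$ satisfy $\sum_vw_v\le\Phi\log^2d$ and $V^\star\ge\beta\Phi$. Then for every random near-maximizer $S$, there is a fixed set $C$ with $\mathbf P(|S\triangle C|\le\gamma\Phi/2)\ge c$.*

*Proof.* Fix a graph satisfying the conclusions of Lemmas B.2 and B.3, and of Lemma B.5 with $N=0$. By (7), every near-maximizer is sparse. Let $R=R(S)\subseteq S$ attain the minimum in $D(S)$. Then

$$|R|\ge(\beta-3/A)\Phi,\qquad X(R)\le3\Phi/A.\tag{8}$$

*Conditioning.* For some integer $j\ge0$, the event $2^j\le1+e(S)/\Phi<2^{j+1}$ has probability at least $1/(1+\log_2M)$. Condition on it. Next apply Lemma B.4, with parameter $\zeta/4$, to the $2n$ indicators of $S$ and $R$, and condition again. Both sets are now ζ-decorrelated.

We take ζ small enough for Lemma B.3, and so that $\zeta n^2\le\eta(\eta\Phi/2)^2$. This choice does not depend on $n$. We have conditioned on an event whose probability is bounded below independently of $n$, $w$ and the law of $S$. It suffices to prove the conclusion with probability $1/2$ under the conditional law, which we use from now on.

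Define

$$C=\{v:\mathbf P(v\in S)\ge\tau\},\qquad b\Phi=\mathbf E|R\setminus C|,\qquad b'\Phi=\mathbf E|S\setminus C|.$$

By Chebyshev's inequality, each of the events

$$\big||R\setminus C|-b\Phi\big|\le\eta\Phi/2,\qquad\big||S\setminus C|-b'\Phi\big|\le\eta\Phi/2\tag{9}$$

has probability at least $1-\eta$.

*Step 1: $C$ spans few edges.* We have $|C|\le3\Phi/\tau$. Lemma B.3 applied to $S\cap C$ gives

$$(1-\eta)\tau^2e(C)\le\lambda\,\mathbf E\,e(S)+|C|+\Phi\le\tau^{-1}(2^{j+1}+3)\Phi .$$

Hence every $S$ in the support satisfies

$$1+e(C)/\Phi\le L\,2^j\le L\big(1+e(S)/\Phi\big).\tag{10}$$

In particular $e(C)\le LM\Phi$, so $|C|\le3\Phi$ by Lemma B.2.

*Step 2: $b\le r+\gamma/2$.* Suppose not. Let $y$ be the vector of marginals of $R\setminus C$. It lies in $[0,\tau]^n$ and has sum $b\Phi\le3\Phi$. Lemmas B.2 and B.3 give

$$(1-\eta)(b^2/2-6\eta)\Lambda\le\sum_vH(y_v)+O(\Phi).\tag{11}$$

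For every $z>0$ we have $H(y_v)\le y_v\log(1/y_v)+y_v\le y_v\log(1/z)+z$. Take $z=\max\{w_v,1/d\}/\log^2d$ and sum over $v$. The values of $z$ sum to at most $2\Phi$, so

$$\sum_vH(y_v)\le\log d\cdot\mathbf E\sum_{v\in R\setminus C}\psi_v(w)+6\Phi\log\log d+2\Phi.\tag{12}$$

By (9), $|R\setminus C|\ge r\Phi$ with probability at least $1-\eta$. On that event, (8) bounds the total surprisal of $R\setminus C$ by $a|R\setminus C|+3\Phi/A$. Otherwise it is at most $3\Phi$. The expectation in (12) is therefore at most $(ab+3/A+3\eta)\Phi$.

For large $d$, (11) and (12) now give $(1-\eta)(b^2/2-6\eta)\le ab+3/A+4\eta$. Since $b\le3$, this implies

$$b\,(b/2-a)\le15\eta+3/A<\gamma^2.$$

But $b>2a+3\gamma/2$, so the left side exceeds $(3\gamma/2)(3\gamma/4)>\gamma^2$. This is a contradiction.

*Step 3: $b'\le2\eta$.* Suppose not. We build a ladder of sparse sets starting from $U_0=C$.

Given $U=U_{i-1}$ with $i\le K$, the set $U\setminus C$ has at most $3K\Phi$ vertices, and each belongs to $S$ with probability below $\tau$. By Markov's inequality, $|S\cap(U\setminus C)|\le\eta\Phi/2$ with probability at least $1-6K\tau/\eta=3/4$. Choose an outcome $S_i$ that satisfies this bound and both bounds in (9), and let $R_i=R(S_i)$. Then

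$$|S_i\setminus U|\ge(b'-\eta)\Phi\ge\eta\Phi.$$

By (8), Step 2 and the identity $2\beta-r=2+\gamma$,

$$|S_i|+|S_i\cap U|\ge2|R_i|-|R_i\setminus C|\ge\Big(2+\frac\gamma2-\frac6A-\frac\eta2\Big)\Phi\ge(2+\eta)\Phi .$$

So (4) holds at every step, contradicting Lemma B.5.

*Step 4: $S$ is close to $C$.* By (9) and Step 3, $|S\setminus C|\le3\eta\Phi$ with probability at least $1/2$. Consider such an outcome. Since $|C|\le3\Phi$, we have $V(C)\le V^\star$. By (6) and (10),

$$\eta\Phi\ge V(C)-V(S)\ge|C\setminus S|-(A+1)|S\setminus C|-\eta\Phi .$$

It follows that $|S\triangle C|\le(3A+8)\eta\Phi\le5A\eta\Phi=\gamma\Phi/2$. ■

## C Proofs

### C.1 Proposition 2.1

*Proof.* Each entry of $\theta$ changes with probability at most $2d/n^2$.

*Local predictors.* If the $v$th output changes, some vertex within distance $\varrho$ of $v$ in $\theta$ lies in a changed pair. Take a nearest such vertex. A shortest path to it contains no changed pair. The expected number of paths from $v$ of length at most $\varrho$, followed by a changed pair not on the path, is at most

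$$\sum_{j\le\varrho}d^j\cdot n\cdot\frac{2d}{n^2}\le\frac{4d^{\varrho+1}}n=o(1).$$

Summing over $v$ proves stability.

*Lipschitz predictors.* We have $\mathbf E\|\theta-\theta'\|_2^2\le d$, so $\mathbf E\|h(\theta)-h(\theta')\|_2^2=o(n)$. Cauchy–Schwarz gives the $\ell_1$ bound.

*Polynomials.* In the orthogonal expansion under $\mathbf Q$, the resampling operator multiplies the component of degree $j$ by $(1-1/n)^j\ge1-j/n$. Thus

$$\mathbf E\|f(\theta)-f(\theta')\|_2^2\le\frac{2\deg f}{n}\,\mathbf E\|f(\theta)\|_2^2=o(n).$$

Clipping does not increase distances, and Cauchy–Schwarz again applies. ■

### C.2 Theorem 2.1

*Proof.* We use the notation of Appendix B. Suppose the conclusion fails with probability at least $2\kappa>0$ for infinitely many $n$, and restrict to these $n$.

The seeds whose conditional failure probability is at least $\kappa$ have probability at least $\kappa$. By Markov's inequality, one of them has expected $\ell_1$ change at most $2/\kappa$ times the overall mean in Definition 2.1. Fixing such a seed for each $n$, we may assume that $h$ is deterministic and stable, and that the conclusion fails with probability at least $\kappa$.

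Write $V_\theta$ for the objective of Appendix B.3 with graph $\theta$ and $w=h(\theta)$. Let $\sigma(\theta)$ be a maximizer, with ties broken by a fixed rule.

When the conclusion fails, $\sum_vh_v(\theta)\le\Phi\log^2d$ and some independent set of size at least $\beta\Phi$ has $X=0$. A subset of size $\lceil\beta\Phi\rceil$ then has $D=0$. Hence $V^\star_\theta\ge\beta\Phi$.

*One step.* Let $P$ be the resampling kernel of Definition 2.1. It is reversible with respect to $\mathbf Q$. Call a pair $(\theta',\theta'')$ *good* if

$$\min\{V^\star_{\theta'},V^\star_{\theta''}\}\ge(\beta-\eta)\Phi\qquad\text{and}\qquad|\sigma(\theta')\triangle\sigma(\theta'')|\le\gamma\Phi .$$

We claim that for every fixed integer $k\ge1$ and all large $n$, a stationary step of $P^{2k}$ is good with probability at least $q=\kappa c^2/8$. Here $c$ comes from Proposition B.1, so $q$ does not depend on $k$.

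By reversibility, we can generate the step by drawing $\theta\sim\mathbf Q$ and then drawing $\theta'$ and $\theta''$ independently from $P^k(\theta,\cdot)$. The surprisal $\psi_v(w)$ is $d$-Lipschitz in $w_v$, and the edge penalty in $V$ is 1-Lipschitz in $e(S)$. Therefore

$$\Delta:=\max_{|S|\le3\Phi}|V_\theta(S)-V_{\theta'}(S)|\le Ad\,\|h(\theta)-h(\theta')\|_1+\|\theta-\theta'\|_1 .$$

Stability and the triangle inequality over $k$ steps give $\mathbf E\Delta=o(n)$. Thus, with probability at least $\kappa/2$, the graph $\theta$ has all three of the following properties:

- the conclusion of the theorem fails at $\theta$;
- the property in Proposition B.1 holds;
- $\mathbf P(\Delta\le\eta\Phi/2\mid\theta)\ge1/2$.

Fix such a $\theta$. On the event $\Delta\le\eta\Phi/2$, the set $\sigma(\theta')$ is a near-maximizer of $V_\theta$, and $V^\star_{\theta'}\ge(\beta-\eta)\Phi$. Apply Proposition B.1 to the law of $\sigma(\theta')$ conditional on this event. We obtain a set $C$ such that, with probability at least $c/2$ given $\theta$,

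$$V^\star_{\theta'}\ge(\beta-\eta)\Phi\qquad\text{and}\qquad|\sigma(\theta')\triangle C|\le\gamma\Phi/2.$$

The same holds independently for $\theta''$, with the same $C$. This proves the claim.

*Many steps.* Let $m=\lceil n/k\rceil$ and $N=2Km$. Choose the constant $k$ so large that $N\le n$ and $q^N\ge e^{-\Lambda/10}$ for all large $n$. This is possible because $\Lambda/n$ is a positive constant. Let $\theta^0,\dots,\theta^N$ be the stationary chain with kernel $P^{2k}$.

The kernel $G(\theta',\theta'')=P^{2k}(\theta',\theta'')\,\mathbf 1[(\theta',\theta'')\text{ is good}]$ is self-adjoint on $L^2(\mathbf Q)$. Since $N$ is even, Jensen's inequality for the spectral measure of the constant function gives

$$\mathbf P(\text{all }N\text{ steps are good})=\langle\mathbf 1,G^N\mathbf 1\rangle\ge\langle\mathbf 1,G\mathbf 1\rangle^N\ge e^{-\Lambda/10}.\tag{13}$$

Write $\sigma_j=\sigma(\theta^j)$. On the event in (13), each $\sigma_j$ has size at least $(\beta-\eta)\Phi$, and it is sparse in $\theta^j$ by (7).

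*Selecting a ladder.* Set $W_0=\sigma_0$. At time $j\ge1$, we *record* $\sigma_j$ if fewer than $K$ sets have been recorded and $|\sigma_j\setminus W_{j-1}|\ge\eta\Phi$. In that case put $W_j=W_{j-1}\cup\sigma_j$, and otherwise put $W_j=W_{j-1}$. The set $W_j$ is determined by $\theta^0,\dots,\theta^j$ and always has size at most $3(K+1)\Phi$.

Condition on $\theta^0,\dots,\theta^j$, where $j\le N-m$. The entries of $\theta^{j+m}$ are then independent. Each equals one with probability at least $p/2$, because $(1-1/n)^{2km}\le1/2$. So a fixed set of size $\lceil\Phi\rceil$ spans at least $\Lambda/4-d$ edges on average.

Apply (5) with $z=1/4$ and take a union bound over the $e^{O(\Phi)}$ subsets of $W_j$. With probability at least $1-e^{-\Lambda/8}$,

$$\text{every subset of }W_j\text{ of size at least }\Phi\text{ spans more than }M\Phi\text{ edges in }\theta^{j+m}.\tag{14}$$

For large $n$ we have $e^{-\Lambda/10}>ne^{-\Lambda/8}+e^{-\Lambda}$. Hence there is an outcome in which all steps are good, (14) holds for all $j\le N-m$, and the conclusion of Lemma B.5 holds. Fix this outcome.

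Suppose fewer than $K$ sets have been recorded by time $j\le N-m$, and none is recorded in the next $m$ steps. Then $|\sigma_{j+m}\cap W_j|\ge(\beta-2\eta)\Phi\ge\Phi$. This contradicts (14), because $\sigma_{j+m}$ is sparse in $\theta^{j+m}$. So $K$ sets are recorded by time $Km$.

If $\sigma_j$ is recorded, then $|\sigma_{j-1}\setminus W_{j-1}|<\eta\Phi$ by the recording rule. The step from $j-1$ to $j$ is good, so $|\sigma_j\setminus W_{j-1}|\le(\eta+\gamma)\Phi$. Using $\beta>1+\gamma$ and $\gamma\ge4\eta$,

$$|\sigma_j|+|\sigma_j\cap W_{j-1}|=2|\sigma_j|-|\sigma_j\setminus W_{j-1}|\ge(2\beta-3\eta-\gamma)\Phi\ge(2+\eta)\Phi.$$

The recorded sets therefore form a ladder with $U_0=\sigma_0$, and each is sparse in one of the graphs. This contradicts Lemma B.5. ■

### C.3 Theorem 2.2 and Corollary 2.2.1

*Proof.* Let $\beta=2-t+\gamma$. We first show that, for every stable soft predictor $g$, w.h.p. there is no independent set $S$ with

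$$|S|\ge\beta\Phi,\qquad g_v(\theta)=1\ \text{ for all }v\in S,\qquad\sum_{v\notin S}g_v(\theta)\le nd^{-t}.\tag{15}$$

For $\beta>2$ this follows from (1). Otherwise, consider the stable predictor $d^{t-1}g$. If (15) holds with $|S|\le3\Phi$, its entries sum to at most $n/d+3\Phi\le\Phi\log^2d$, and every vertex of $S$ has surprisal exactly $1-t$. Theorem 2.1, applied with $\gamma/2$, w.h.p. gives a nonempty subset of $S$ with average surprisal above $1-t+\gamma/2$. These two statements are incompatible, which proves the claim.

For Theorem 2.2, take $g_v=\mathbf 1[s_v\ne0]$. If $s$ is valid for $S$, then $g=1$ on $S$, and every $v\notin S$ with $g_v=1$ is free. So the event in the theorem implies (15).

For the corollary, set $\gamma=(t-2\epsilon)/2$. By (1), w.h.p. every ϵ-optimal set has size at least $(2-t+\gamma)\Phi$. Theorem 2.2 then shows that a stable strategy is ϵ-valid with at most $nd^{-t}$ free variables only with probability $o(1)$. This gives the first part. If $h$ is local and $\delta$ depends only on the seed, then $\bar h^\delta$ is local and hence stable.

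For the second part, take

$$g_v=\min\big\{1,\ (h_v-1/2+\delta+\xi)_+/\xi\big\}.$$

This is stable, since it is a $(1/\xi)$-Lipschitz function of $h_v$. If $\bar h^\delta$ is valid for $S$, then $g=1$ on $S$. Every $v\notin S$ has $h_v\le1/2+\delta$, so for such $v$ the inequality $g_v>0$ implies $|h_v-1/2|\le\delta+\xi$. The claim about (15) now applies as before. ■

### C.4 Theorem 2.3

*Proof.* Choose $\gamma'>0$ so small that $\beta=2-2\epsilon-\gamma'$ satisfies $\gamma'<\beta-1$ and

$$(2\beta-2-\gamma')(\beta-1-\gamma')\ge2(1-2\epsilon)^2-\gamma.$$

By (1), w.h.p. every ϵ-optimal set $S$ has $\beta\Phi\le|S|\le3\Phi$.

If $\sum_vh_v>\Phi\log^2d$, the loss is at least $\sum_{v\notin S}h_v\ge\Phi\log^2d-3\Phi\ge2\Lambda$. Otherwise, take the set $T\subseteq S$ from Theorem 2.1 with parameters $\beta$ and $\gamma'$. The loss is at least

$$\sum_{v\in T}\log\frac1{h_v}\ge\log d\sum_{v\in T}\psi_v(h)\ge(2\beta-2-\gamma')(\beta-1-\gamma')\Lambda.\qquad ■$$

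### C.5 Theorem 3.1 and Proposition 3.1

*Proof of Theorem 3.1.* The recursion gives $e^{y_j}\ge e^{y_{j-1}}+1/e$. So $1\le J\le\lceil ed^t\rceil\le d/2$ for large $d$, and the blocks fit in $[n]$. Also $t\log d\le y_J\le t\log d+1$. Each output is determined by the neighborhood of radius $J+1$, so the predictor is local.

We show by induction that $p|I_j|\to y_j$ in probability. By a second-moment calculation, the graph induced on $B_j$ has $(e^{-1}+o(1))n/d$ isolated vertices w.h.p. Given that graph and $I_{j-1}$, each of these independently has no neighbor in $I_{j-1}$ with probability $(1-p)^{|I_{j-1}|}$. This tends to $e^{-y_{j-1}}$, which gives the recursion.

In the same way, the free set $F$ satisfies

$$|F|/n\to(1-J/d)e^{-y_J}\in\big[d^{-t}/(2e),\ d^{-t}\big)$$

in probability.

The algorithm examines no pair with both ends outside the blocks. Given its output, the graph on $F$ is therefore distributed as $G(|F|,p)$. By (1), a maximum independent set $S'$ of this graph w.h.p. has size $(2(1-t)+o_d(1))\Phi$. The strategy is valid for the independent set $x=I_J\cup S'$, whose size is $(2-t+o_d(1))\Phi$.

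For the loss, set $h_v=1-1/d$ on $I_J$, $h_v=d^{t-1}$ on $F$, and $h_v=1/d$ elsewhere. Using $-\log(1-z)\le2z$ for $z\le1/2$,

$$\ell(h,x)\le|S'|(1-t)\log d+2|F|d^{t-1}+2n/d\le\big(2(1-t)^2+o_d(1)\big)\Lambda.\qquad ■$$

*Proof of Proposition 3.1.* Condition on the strategy. If it fixes more than $3\Phi$ variables to one, then w.h.p. it is valid for no independent set. Otherwise, for large $d$, its nonzero entries lie in a fixed set of size $\lceil2nd^{-t}\rceil$. By (1), this set w.h.p. has independence number $(2-2t+o_d(1))\Phi$.

For the converse, leave a fixed set of size $\lfloor nd^{-t}\rfloor$ free, fix all other variables to zero, and apply (1) again. ■
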